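\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{The value of finite information about the clock\\ in time-changed Brownian markets}
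\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stock is driven by a Brownian motion run on an independent clock. An investor with logarithmic utility and non-negative wealth receives an initial signal about the clock only. The clock is any increasing c\`adl\`ag process with finite mean, and the risk premium is bounded and predictable from the clock. We prove a lower bound on the mutual information that a signal needs in order to yield a given utility, and we construct signals that come arbitrarily close to it. The bound is expressed through a control problem without anticipation.

In the arithmetic market studied by Di Nunno, Haferkorn, Khedher and Vanmaele we solve this problem explicitly. There, full knowledge of the clock is either worthless or cannot be matched by any signal of finite information. For a constant premium $\theta$, clock drift $c$ and jump rate $\lambda$, the value of $I$ nats on $[0,T]$ is $\frac12\theta^2cT(1-e^{-I/(\lambda T)})$, and it is zero if $\lambda=\infty$. In the exponential market we treat a constant $\theta\in(0,1)\setminus\{\frac12\}$ and subordinators whose L\'evy tail is asymptotic at zero to a multiple of $\ell^{-\alpha}$, $0<\alpha<1$. The loss against full knowledge is then of exact order $I^{1-3/\alpha}$ without drift and $(I/\log I)^{1-3/\alpha}$ with drift.
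\end{abstract}

\section{Introduction}

A \emph{time-changed Brownian motion} is a process $M_t=W_{\Lambda_t}$, where $W$ is a Brownian motion and the \emph{clock} $\Lambda$ is an increasing process, here independent of $W$. A standard way to solve a portfolio problem driven by $M$ is to reveal the whole clock to the investor, optimise, and check that the optimiser does not use the future; see Kallsen and Muhle-Karbe \cite{KMK}. Di Nunno, Haferkorn, Khedher and Vanmaele \cite{DHKV} carry this method over to bounded, strictly increasing clocks with finitely many jumps. For the price $S=S_0+M+\int\theta\,\ud\Lambda$, and under conditions on the drift, they obtain the logarithmic value $\frac12\EE\int_0^T\theta^2\,\ud\Lambda$. Without these conditions the enlarged filtration gives them only an upper bound, and they ask whether a larger filtration can restore equality.

\medskip
Their drift condition forces $\theta$ to vanish at the jump times of the clock (see Section \ref{sec:explicit}). Once it is dropped, knowledge of the clock can matter a great deal. A jump of the clock produces a Gaussian jump of the price, which an investor survives with certainty only by holding no stock. If jumps can come at any moment she cannot trade, whereas an investor who knows their dates can step aside. We ask \emph{how much} of the clock has to be revealed in order to reach a given utility. Let $v(I)$ be the supremum of the expected logarithmic utility over all initial signals $G$ such that $(G,\Lambda)$ is independent of $W$ and the mutual information of $G$ and $\Lambda$ is at most $I$.

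\medskip
The \emph{first contribution} of this paper is a formula for $v$. We assume only that $\EE\Lambda_T<\infty$ and that $\theta$ is bounded and predictable for the filtration of the clock. We treat both the arithmetic price above and its exponential counterpart. Let $\gamma_t(a)$ be the growth rate of a position $a$ while the clock moves continuously, and let $k_t(a,\ell)$ be its expected logarithmic return over a clock jump of size $\ell$. Theorem \ref{thm:main} states that, for $0<I<\infty$,
\[
v(I)=\inf_{\kappa>0}\Big\{\kappa I+\sup_m\EE\Big[\int_0^T\!\!\int\gamma_t(a)\,m_t(\ud a)\,\ud\Lambda^c_t+\kappa\sum_{t}\log\int e^{k_t(a,\Delta\Lambda_t)/\kappa}\,m_t(\ud a)\Big]\Big\}.
\]
Here $m$ runs over probability-valued processes that are predictable for the clock's own filtration. No enlargement of filtration appears on the right-hand side.

\medskip
The \emph{second contribution} is to evaluate this formula. In the arithmetic market it has a closed form for every such clock (Theorem \ref{thm:explicit}). As a consequence, whenever knowledge of the clock has positive value, a signal that achieves this value must carry infinite information. With constant $\theta$, clock drift $c$ and jump rate $\lambda$ we obtain
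\begin{equation}\label{eq:intro}
v(I)=\tfrac12\theta^2cT\big(1-e^{-I/(\lambda T)}\big).
\end{equation}
For $\lambda=\infty$ this is zero for all finite $I$, although the whole clock is still worth $\frac12\theta^2cT$. Thus the finiteness of the number of jumps, a technical hypothesis in \cite{DHKV}, decides here whether the enlarged filtration can be approximated with finite information at all. Formula \eqref{eq:intro} extends to power utility with risk aversion $p>1$.

In the exponential market with constant $\theta\in(0,1)\setminus\{\frac12\}$, the sizes of the jumps matter as well as their dates. For subordinators with stable-like small jumps we find the exact order of the loss as $I\to\infty$ (Theorem \ref{thm:rate}). For the normal inverse Gaussian model it is $I^{-5}$.

\medskip
The link between logarithmic utility and mutual information is classical. The gain is at most the information for long-only portfolios in discrete time \cite{BC}, and equals it in complete continuous markets \cite{AIS,ADI}. By \eqref{eq:intro}, it can exceed the information by any factor in our setting, because a signal enlarges the set of solvent positions. Optimising the signal under an information constraint goes back to Erkip and Cover \cite{EC}, for i.i.d.\ markets. Ernst and Rogers \cite{ER}, Ernst and Mostovyi \cite{EM} and Bank and K\"orber \cite{BK} value prescribed signals about jumps in L\'evy markets. In particular, an insider who changes her position at known jump dates appears in \cite{ER}.

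The closest results come from information theory. Lapidoth, Mal\"ar and Wang \cite{LMW} show that covering a Poisson process by a set of density $D$ requires the rate $\lambda\log(1/D)$. This is the curve behind \eqref{eq:intro}. Shende and Wagner \cite{SW} express the mutual information of a point process through its intensities. They study one logarithmic distortion for point processes with an intensity, and constrained versions of it for Poisson processes. Our theorem allows marks, random payoffs, infinitely many jumps and arbitrary compensators, and it is exact at a finite horizon.

We borrow the use of likelihood ratios from \cite{SW} and the division into short time slots from \cite{LMW}. Exponential tilting and the resulting logarithm of an exponential average are standard in rate-distortion theory \cite{Bl} and in rational inattention \cite{MM}; a dynamic version in discrete time is given in \cite{SSM}.

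\medskip
Section \ref{sec:frame} sets up the markets and reduces the investment problem to a problem about the clock. Section \ref{sec:main} proves the lower bound and constructs the matching signals. Section \ref{sec:appl} contains the applications. The proofs for Section \ref{sec:frame} are in the Appendix.

\section{Framework, signals and enlargement of filtration}\label{sec:frame}

Fix $T>0$. Let $\mathbb D$ be the space of non-decreasing c\`adl\`ag paths on $[0,T]$ that start at $0$. Let $\cP$ be the predictable sigma-algebra of the canonical filtration on $\mathbb D\times(0,T]$. The clock $\Lambda$ is a $\mathbb D$-valued random variable, and $\cP$-measurable maps are evaluated at $\Lambda$ without further mention. Sums $\sum_t$ and products $\prod_t$ run over the jump times of $\Lambda$, and $\Lambda^c$ is the continuous part of $\Lambda$. The following assumption holds throughout.

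\begin{assumption}\label{ass}
We have $\EE\Lambda_T<\infty$. The risk premium $\theta$ is $\cP$-measurable, and $|\theta|\le b$ for a constant $b\ge1$.
\end{assumption}

Let $\mu$ be the jump measure of $\Lambda$, and let $\bar\mu$ be its compensator in the clock's own filtration. We fix an integrable predictable increasing process $A$, a predictable process $c\ge0$ and a predictable kernel $\Pi$ such that
\begin{equation}\label{eq:char}
\ud\Lambda^c_t=c_t\,\ud A_t,\qquad \bar\mu(\ud t,\ud\ell)=\Pi_t(\ud\ell)\,\ud A_t .
\end{equation}
One can always take for $A$ the compensator of $\Lambda$; see \cite[II.1.8 and II.2.9]{JS}. For a subordinator we take $A_t=t$, so that $c$ is the drift and $\Pi$ is the L\'evy measure. The \emph{jump rate} is $\lambda_t=\Pi_t((0,\infty))\in[0,\infty]$.

\subsection{Signals}

\begin{definition}
A \emph{signal} is a random variable $G$ with values in a standard Borel space $(\mathsf S,\mathcal S)$, defined jointly with $\Lambda$. Its \emph{information} is
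\[
\cI(G)=\mathrm{KL}\big(\PP_{(G,\Lambda)}\,\|\,\PP_G\otimes\PP_\Lambda\big),
\]
where $\mathrm{KL}$ denotes relative entropy in nats.
\end{definition}

Signals may be randomised. We use two standard facts \cite[Chapter 4]{PW}. The first is the Donsker--Varadhan inequality: if $L>0$, $\int L\,\ud(\PP_G\otimes\PP_\Lambda)\le1$ and $\log L(G,\Lambda)$ is integrable, then
\begin{equation}\label{eq:DV}
\cI(G)\ge\EE\log L(G,\Lambda).
\end{equation}
The second is that, for every probability measure $Q$ on $\mathsf S$,
\begin{equation}\label{eq:golden}
\cI(G)\le\EE\,\mathrm{KL}(\PP_{G|\Lambda}\,\|\,Q).
\end{equation}

Let $W$ be a Brownian motion independent of $(G,\Lambda)$, and put $M=W_\Lambda$. The investor's filtration $\FF^G$ is the usual augmentation of $\sigma(G)\vee\sigma(\Lambda_s,M_s:s\le t)$, $t\in[0,T]$. A constant signal, written $G=\emptyset$, gives the filtration $\FF$ of \cite{DHKV}. The signal $G=\Lambda$ reveals the whole clock at time $0$, as their enlarged filtration does.

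\subsection{The two markets}

The bond is constant. We consider two stock prices $S$, each with a return process $R$ and a set $\cC$:
\begin{align*}
&\text{\emph{arithmetic:}} && S=S_0+M+\textstyle\int\theta\,\ud\Lambda, && R=S-S_0, && \cC=\{0\};\\
&\text{\emph{exponential:}} && S=e^{Y},\quad Y=M+\textstyle\int(\theta-\frac12)\,\ud\Lambda, && R=\textstyle\int\ud S/S_-, && \cC=[0,1].
\end{align*}
A strategy $\nu$ is \emph{admissible} if it is $\FF^G$-predictable and $S$-integrable, and the wealth process $V=1+\int\nu\,\ud S$ is non-negative. We set
\[
u(G)=\sup_{\nu\text{ admissible}}\EE\log V_T,\qquad v(I)=\sup\{u(G):\cI(G)\le I\}.
\]
The next result shows that $\cC$ contains every position that can be held through a jump. It also shows that our strategies include those of \cite{DHKV}.

\begin{proposition}\label{prop:solvent}
Let $G$ be a signal.
\begin{itemize}
\item[i)] For every admissible strategy, $\EE(\log V_T)^+<\infty$. If $V_T>0$ a.s., then $V$ is the stochastic exponential $\cE(\int\pi\,\ud R)$ for an $\FF^G$-predictable process $\pi$, and a.s.\ $\pi_t\in\cC$ at every jump time of $\Lambda$.
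\item[ii)] In the arithmetic market with a bounded clock, every predictable $S$-integrable $\nu$ with $\EE\int_0^T\nu^2\,\ud\Lambda<\infty$ and $V_T\ge0$ is admissible.
\end{itemize}
\end{proposition}

Let $\cK=[-b,b]$, and let $\phi$ be the standard normal density. For $a\in\cK$ and $\ell>0$ define
\[
\gamma_t(a)=\theta_ta-\tfrac12a^2,\qquad
k_t(a,\ell)=\begin{cases}\displaystyle\int_\R\log\big(1-a+ae^{(\theta_t-1/2)\ell+\sqrt\ell x}\big)\phi(x)\,\ud x,&a\in\cC,\\ -\infty,&a\notin\cC.\end{cases}
\]
Both functions are concave in $a$ and vanish at $a=0$. By concavity of the logarithm,
\begin{equation}\label{eq:kbound}
-2b\ell\le a(\theta_t-\tfrac12)\ell\le k_t(a,\ell)\le\log(1-a+ae^{\theta_t\ell})\le b\ell,\qquad a\in\cC .
\end{equation}
A \emph{$G$-control} is a process $\pi_t=\bar\pi_t(G,\Lambda)$, where $\bar\pi$ is $\cK$-valued and $\mathcal S\otimes\cP$-measurable. Its payoff is
\[
J(\pi)=\EE\Big[\int_0^T\gamma_t(\pi_t)\,\ud\Lambda^c_t+\sum_tk_t(\pi_t,\Delta\Lambda_t)\Big]\in[-\infty,\infty).
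\]

\begin{proposition}\label{prop:reduce}
For every signal $G$, the value $u(G)$ is the supremum of $J(\pi)$ over all $G$-controls. In particular,
\begin{equation}\label{eq:full}
0\le u(G)\le u(\Lambda)=\EE\Big[\frac12\int_0^T\theta_t^2\,\ud\Lambda^c_t+\sum_t\max_{a\in\cC}k_t(a,\Delta\Lambda_t)\Big]<\infty .
\end{equation}
\end{proposition}

\section{A lower bound on the information and matching signals}\label{sec:main}

A \emph{relaxed control} is a probability kernel $m$ from $(\mathbb D\times(0,T],\cP)$ to $\cK$. It uses only the past of the clock. We write $\langle m_t,h\rangle=\int h(a)\,m_t(\ud a)$. For $\kappa>0$, which plays the role of the price of one nat, put
\[
J_\kappa(m)=\EE\Big[\int_0^T\langle m_t,\gamma_t\rangle\,\ud\Lambda^c_t+\kappa\sum_t\log\big\langle m_t,e^{k_t(\cdot,\Delta\Lambda_t)/\kappa}\big\rangle\Big],
\qquad \Psi(\kappa)=\sup_mJ_\kappa(m).
\]
It is convenient to work with terms of one sign. For fixed $\kappa$ let
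\[
g_t(a)=\frac{b^2-\gamma_t(a)}{\kappa},\qquad f_t(a,\ell)=\exp\Big(\frac{k_t(a,\ell)-b^2\ell}{\kappa}\Big).
\]
Then $g$ is bounded and non-negative, $0\le f\le1$, and
\begin{align}
J(\pi)&=b^2\EE\Lambda_T-\kappa\,\EE\Big[\int_0^Tg_t(\pi_t)\,\ud\Lambda^c_t-\sum_t\log f_t(\pi_t,\Delta\Lambda_t)\Big],\label{eq:J}\\
J_\kappa(m)&=b^2\EE\Lambda_T-\kappa\,\EE\Big[\int_0^T\langle m_t,g_t\rangle\,\ud\Lambda^c_t-\sum_t\log\langle m_t,f_t(\cdot,\Delta\Lambda_t)\rangle\Big].\label{eq:Jk}
\end{align}

We begin with the lower bound. The relaxed control used in its proof is the law of the informed position, as seen by someone who observes only the past of the clock.

\begin{lemma}\label{lem:lower}
Every signal $G$ satisfies $\kappa\,\cI(G)\ge u(G)-\Psi(\kappa)$ for all $\kappa>0$.
\end{lemma}

\begin{proof}
We may assume $\cI(G)<\infty$. Let $\pi=\bar\pi(G,\Lambda)$ be a $G$-control. The map $h\mapsto\EE\int_0^Th_t(\pi_t)\,\ud A_t$ defines a finite measure on $\cP\otimes\mathcal B(\cK)$. Disintegrating it with respect to its first marginal gives a relaxed control $m$ with
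\begin{equation}\label{eq:disint}
\EE\int_0^Th_t(\pi_t)\,\ud A_t=\EE\int_0^T\langle m_t,h_t\rangle\,\ud A_t
\end{equation}
for all non-negative $\cP\otimes\mathcal B(\cK)$-measurable $h$. Taking $h=cg$ shows that the $\ud\Lambda^c$-terms in \eqref{eq:J} and \eqref{eq:Jk} agree.

To compare the jump terms, let $f^n=\max(f,1/n)$ for $\ell>1/n$ and $f^n=1$ for $\ell\le1/n$. Then $f^n\downarrow f$. Fix $n$ and put
\[
y_t(a,\ell)=\frac{f^n_t(a,\ell)}{\langle m_t,f^n_t(\cdot,\ell)\rangle}.
\]
We have $1/n\le y\le n$ and $\langle m_t,y_t(\cdot,\ell)\rangle=1$. Since $y=1$ for $\ell\le1/n$, both $|y-1|$ and $|\log y|$ are at most $n^2\ell$.

For a fixed value $z\in\mathsf S$ of the signal, write $y^z_t(\ell)=y_t(\bar\pi_t(z,\Lambda),\ell)$ and define
\[
X_t=\sum_{s\le t}\big(y^z_s(\Delta\Lambda_s)-1\big),\qquad
\bar X_t=\int_0^t\!\!\int\big(y^z_s(\ell)-1\big)\,\bar\mu(\ud s,\ud\ell),\qquad
L^z_t=e^{-\bar X_t}\prod_{s\le t}y^z_s(\Delta\Lambda_s).
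\]
In the filtration of the clock, $X$ has integrable variation and $\bar X$ is its compensator. Moreover $|\Delta\bar X|\le n$. The product rule for processes of finite variation gives
\[
L^z_t=1+\int_0^tL^z_{s-}e^{-\Delta\bar X_s}\,\ud(X-\bar X)_s-\sum_{s\le t:\,\Delta\bar X_s\ne0}L^z_{s-}\big(1-(1+\Delta\bar X_s)e^{-\Delta\bar X_s}\big),
\]
where the last sum runs over the jumps of $\bar X$. Its terms are non-negative, because $(1+x)e^{-x}\le1$. Hence $L^z$ is a positive local supermartingale, and $\EE L^z_T\le1$ for every $z$. By \eqref{eq:DV},
\[
\cI(G)\ge\EE\sum_t\log y_t(\pi_t,\Delta\Lambda_t)-\EE\int_0^T\!\!\int_{\ell>1/n}\big(y_t(\pi_t,\ell)-1\big)\,\Pi_t(\ud\ell)\,\ud A_t .
\]
The last expectation vanishes, by \eqref{eq:disint} with $h_t(a)=\int_{\ell>1/n}y_t(a,\ell)\,\Pi_t(\ud\ell)$. Therefore
\[
\EE\sum_t\log f^n_t(\pi_t,\Delta\Lambda_t)\le\cI(G)+\EE\sum_t\log\langle m_t,f^n_t(\cdot,\Delta\Lambda_t)\rangle .
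\]
By monotone convergence the same inequality holds with $f$ in place of $f^n$. Thus $J(\pi)\le J_\kappa(m)+\kappa\,\cI(G)$, and Proposition \ref{prop:reduce} completes the proof.
\end{proof}

For the converse we turn a relaxed control into a signal. The investor draws her position from $m$, using one random number in each short time slot. These numbers form the signal, and their law is tilted in her favour according to the clock.

\begin{lemma}\label{lem:upper}
Let $\kappa,\varepsilon>0$, and let $m$ be a relaxed control. There is a signal $G$ with values in some cube $[0,1]^n$ such that $\cI(G)<\infty$ and $u(G)-\kappa\,\cI(G)\ge J_\kappa(m)-\varepsilon$.
\end{lemma}

\begin{proof}
We may assume $J_\kappa(m)>-\infty$. For $\eta\in(0,1)$ let $m^\eta=(1-\eta)m+\eta\delta_0$. Since $J_\kappa$ is concave and $J_\kappa(\delta_0)=0$, we have $J_\kappa(m^\eta)\ge(1-\eta)J_\kappa(m)$. Fix $\eta$ such that $J_\kappa(m^\eta)\ge J_\kappa(m)-\varepsilon/2$.

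Let $q_t(x)=0$ for $x\in[0,\eta]$. For $x\in(\eta,1]$ let $q_t(x)$ be the quantile of $m_t$ of order $(x-\eta)/(1-\eta)$. Then $q$ is $\mathcal B([0,1])\otimes\cP$-measurable, and $q_t$ maps Lebesgue measure to $m^\eta_t$.

Divide $(0,T]$ into the slots $\cT_j=((j-1)T/n,jT/n]$, and write $\Lambda(\cT_j)$ for the increment of the clock over $\cT_j$. Put
\[
F_j(x)=\exp\Big(-\int_{\cT_j}g_t(q_t(x))\,\ud\Lambda^c_t\Big)\prod_{t\in\cT_j}f_t(q_t(x),\Delta\Lambda_t),\qquad
\Phi_j=\int_0^1F_j(x)\,\ud x .
\]
We have $0\le F_j\le1$. Integrating over $x\le\eta$ only, we get
\begin{equation}\label{eq:Phi0}
\Phi_j\ge\eta\exp\big(-b^2\Lambda(\cT_j)/\kappa\big).
\end{equation}
Given $\Lambda$, let $U_1,\dots,U_n$ be independent, with densities $F_j/\Phi_j$. Take $G=(U_1,\dots,U_n)$ and $\pi_t=q_t(U_j)$ for $t\in\cT_j$. This is a $G$-control. By \eqref{eq:golden} with Lebesgue measure,
\[
\cI(G)\le\EE\sum_{j=1}^n\big(\log F_j(U_j)-\log\Phi_j\big),
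\]
which is finite by \eqref{eq:Phi0}. By \eqref{eq:J} we have $J(\pi)=b^2\EE\Lambda_T+\kappa\,\EE\sum_j\log F_j(U_j)$. Hence
\begin{equation}\label{eq:gibbs}
u(G)-\kappa\,\cI(G)\ge b^2\EE\Lambda_T-\kappa\,\EE\sum_{j=1}^n(-\log\Phi_j).
\end{equation}

Define a random measure on $(0,T]$ by
\[
H(\ud t)=\langle m^\eta_t,g_t\rangle\,\ud\Lambda^c_t-\sum_s\log\langle m^\eta_s,f_s(\cdot,\Delta\Lambda_s)\rangle\,\delta_s(\ud t).
\]
Its total mass $|H|$ is integrable, and $J_\kappa(m^\eta)=b^2\EE\Lambda_T-\kappa\,\EE|H|$. In view of \eqref{eq:gibbs}, it remains to prove that
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\EE\sum_{j=1}^n(-\log\Phi_j)\le\EE|H| .
\end{equation}
We use $1-e^{-x}\le x$, and $1-\prod x_i\le\sum(1-x_i)$ for $x_i\in[0,1]$. Applied to all factors of $F_j$, and then to all factors except the one belonging to a jump time $\tau\in\cT_j$, they give
\begin{equation}\label{eq:Phi1}
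\Phi_j\ge1-H(\cT_j),\qquad \Phi_j\ge e^{-H(\{\tau\})}-H(\cT_j\setminus\{\tau\}).
\end{equation}

Fix a path with $|H|<\infty$, and let $\delta\in(0,\frac12)$. Only finitely many atoms of $H$ have mass at least $\delta$. For large $n$ they lie in distinct slots, and every other slot has mass at most $2\delta$. In the slot of such an atom $\tau$ we have $H(\cT_j\setminus\{\tau\})\to0$, so $-\log\Phi_j\le H(\{\tau\})+o(1)$. In every other slot, $-\log\Phi_j\le H(\cT_j)/(1-2\delta)$. Letting $n\to\infty$ and then $\delta\to0$, we get $\limsup_n\sum_j(-\log\Phi_j)\le|H|$ a.s.

If $H(\cT_j)\le\frac12$, then $-\log\Phi_j\le2H(\cT_j)$ by \eqref{eq:Phi1}. Otherwise \eqref{eq:Phi0} gives $-\log\Phi_j\le2H(\cT_j)\log(1/\eta)+b^2\Lambda(\cT_j)/\kappa$. The sums are therefore dominated by the integrable variable
\[
2\big(1+\log(1/\eta)\big)|H|+b^2\Lambda_T/\kappa,
\]
and \eqref{eq:limsup} follows from Fatou's lemma.
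\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, in both markets,
\begin{equation}\label{eq:lagr}
\sup_{G:\,\cI(G)<\infty}\{u(G)-\kappa\,\cI(G)\}=\Psi(\kappa),\qquad\kappa>0,
\end{equation}
and
\begin{equation}\label{eq:main}
v(I)=\inf_{\kappa>0}\{\Psi(\kappa)+\kappa I\},\qquad 0<I<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:lower} and \ref{lem:upper} give \eqref{eq:lagr}. Equivalently, $\Psi(\kappa)=\sup_{0\le I<\infty}\{v(I)-\kappa I\}$. This gives ``$\le$'' in \eqref{eq:main}.

The function $v$ is bounded and non-decreasing. It is also concave. Indeed, given two signals, choose one of them by an independent coin, and reveal the coin together with the chosen signal. This averages the two informations and, by Proposition \ref{prop:reduce}, the two values.

Hence $v$ has a supergradient $\kappa_0\ge0$ at $I>0$. If $\kappa_0>0$, then $\Psi(\kappa_0)+\kappa_0I=v(I)$. If $\kappa_0=0$, then $\Psi(\kappa)\le v(I)$ for all $\kappa$, and we let $\kappa\downarrow0$.
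\end{proof}

\section{Application to the utility maximisation problem}\label{sec:appl}

\subsection{An explicit solution for general clocks}\label{sec:explicit}

Let $\theta^\circ_t$ be the point of $\cC$ nearest to $\theta_t$, and put
\[
u_\circ=J(\theta^\circ),\qquad w_t=\tfrac12(\theta_t-\theta^\circ_t)^2c_t .
\]
Thus $w$ is the growth rate lost by staying in $\cC$. In the arithmetic market $u_\circ=0$ and $w=\frac12\theta^2c$. For $w\ge0$ and $x\in[0,\infty]$, with the convention $0\cdot\infty=0$, let
\[
\varphi(w,x)=\max_{0\le D\le1}\{(1-D)w+x\log D\}=
\begin{cases}w,&x=0,\\ w-x-x\log(w/x),&0<x<w,\\ 0,&x\ge w.\end{cases}
\]

\begin{theorem}\label{thm:explicit}
Let Assumption \ref{ass} hold. Consider the arithmetic market, or the exponential market with $\theta$ taking no value in $(0,1)$. Then
\begin{equation}\label{eq:water}
\Psi(\kappa)=u_\circ+\EE\int_0^T\varphi(w_t,\kappa\lambda_t)\,\ud A_t .
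\end{equation}
The values of no information, of finite information and of full information are
\begin{align}
u(\emptyset)&=u_\circ+\EE\int_0^Tw_t\ind_{\{\lambda_t=0\}}\,\ud A_t,\label{eq:none}\\
\sup_{I<\infty}v(I)&=u_\circ+\EE\int_0^Tw_t\ind_{\{\lambda_t<\infty\}}\,\ud A_t,\label{eq:finite}\\
u(\Lambda)&=u_\circ+\EE\int_0^Tw_t\,\ud A_t.\label{eq:all}
\end{align}
If $u(\emptyset)<u(\Lambda)$, then every signal with $u(G)=u(\Lambda)$ has $\cI(G)=\infty$.
\end{theorem}

\begin{proof}
The point $\theta^\circ_t$ maximises $\gamma_t$ on $\cC$. It also maximises $k_t(\cdot,\ell)$ for every $\ell$. This is trivial in the arithmetic market. In the exponential market it follows from concavity, because
\[
\partial_ak_t(0,\ell)=e^{\theta_t\ell}-1,\qquad \partial_ak_t(1,\ell)=1-e^{(1-\theta_t)\ell}.
\]
Since $\gamma_t(\theta_t)-\gamma_t(\theta^\circ_t)=\frac12(\theta_t-\theta^\circ_t)^2$, formula \eqref{eq:full} gives \eqref{eq:all}.

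For a relaxed control $m$ put $D_t=m_t(\cC)$. Then
\[
\langle m_t,\gamma_t\rangle\le\gamma_t(\theta^\circ_t)+\tfrac12(1-D_t)(\theta_t-\theta^\circ_t)^2,\qquad
\kappa\log\langle m_t,e^{k_t(\cdot,\ell)/\kappa}\rangle\le k_t(\theta^\circ_t,\ell)+\kappa\log D_t .
\]
By \eqref{eq:char},
\[
J_\kappa(m)\le u_\circ+\EE\int_0^T\big((1-D_t)w_t+\kappa\lambda_t\log D_t\big)\,\ud A_t .
\]
Conversely, for any predictable $[0,1]$-valued $D$, the control $D\delta_{\theta^\circ}+(1-D)\delta_\theta$ yields at least the right-hand side. The integrand is maximised by $D_t=\min(1,\kappa\lambda_t/w_t)$, with $D_t=1$ when $w_t=0$. This proves \eqref{eq:water}.

We have $0\le\varphi(w,x)\le w$, so we may pass to the limit in \eqref{eq:water}. Letting $\kappa\downarrow0$ and using \eqref{eq:lagr} gives \eqref{eq:finite}. Letting $\kappa\to\infty$ in $u(\emptyset)\le\Psi(\kappa)$ gives ``$\le$'' in \eqref{eq:none}. Equality is attained by the control that equals $\theta$ on $\{\lambda=0\}$ and $\theta^\circ$ elsewhere, since a.s.\ no jump falls in $\{\lambda=0\}$.

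Finally, if $u(G)=u(\Lambda)$, Lemma \ref{lem:lower} gives
\[
\cI(G)\ge\EE\int_0^T\frac{w_t-\varphi(w_t,\kappa\lambda_t)}{\kappa}\,\ud A_t\qquad\text{for all }\kappa>0 .
\]
As $\kappa\downarrow0$, the integrand tends to infinity on $\{w>0,\lambda>0\}$. If $u(\emptyset)<u(\Lambda)$, this set has positive $\PP\otimes\ud A$-measure, and Fatou's lemma gives $\cI(G)=\infty$.
\end{proof}

\begin{corollary}\label{cor:poisson}
In the setting of Theorem \ref{thm:explicit}, suppose that $A_t=t$ and that $\theta$, $c$ and $\lambda\in(0,\infty]$ are constant. Then, for $0<I<\infty$,
\[
v(I)=u_\circ+\tfrac12\operatorname{dist}(\theta,\cC)^2\,cT\big(1-e^{-I/(\lambda T)}\big),\qquad
u(\Lambda)=u_\circ+\tfrac12\operatorname{dist}(\theta,\cC)^2\,cT .
\]
In particular, $v(I)=u_\circ$ if $\lambda=\infty$.
\end{corollary}

\begin{proof}
If $\lambda=\infty$ or $w=0$, then $\Psi\equiv u_\circ$. Otherwise the infimum in \eqref{eq:main} is attained at $\kappa=(w/\lambda)e^{-I/(\lambda T)}$.
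\end{proof}

We can now say how far the logarithmic value in \cite[Theorem 4.5]{DHKV} extends. At time $0$ and for unit capital, that value is $\frac12\EE\int_0^T\theta^2\,\ud\Lambda$. Assumption 3 of that paper requires the finite-variation part of $S$, composed with the inverse clock $\Gamma$, to have density $\theta\circ\Gamma$. Since $\Gamma$ is constant on $[\Lambda_{\tau-},\Lambda_\tau]$, this forces $\theta_\tau=0$ at every jump time $\tau$. In that case \eqref{eq:none}--\eqref{eq:all} all agree with their value. In every other case their formula fails in the arithmetic market, whatever the signal, because
\[
u(G)\le\frac12\EE\int_0^T\theta^2\,\ud\Lambda^c<\frac12\EE\int_0^T\theta^2\,\ud\Lambda .
\]

As an example, take a constant $\theta\ne0$ and $\Lambda_t=t+1-2^{-N_t}$, where $N$ is a Poisson process of rate $\lambda$. This clock is bounded and strictly increasing and has finitely many jumps, as required in \cite{DHKV}. The value is $0$ without a signal and $\frac12\theta^2T$ with the whole clock. A signal that yields the fraction $1-\varepsilon$ of the latter must carry at least $\lambda T\log(1/\varepsilon)$ nats, and this bound is sharp. The slope $v'(0+)=\theta^2/(2\lambda)$ can be arbitrarily large.

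\subsection{Power utility}

Let $U_p(x)=x^{1-p}/(1-p)$. For $p>1$, the logarithmic value controls the certainty equivalent.

\begin{proposition}\label{prop:power}
Consider the arithmetic market under Assumption \ref{ass}, and let $p>1$. For every signal $G$ and every admissible strategy,
\[
\EE U_p(V_T)\le U_p\big(e^{u(G)/p}\big).
\]
Under the hypotheses of Corollary \ref{cor:poisson}, and for $0<I<\infty$, the supremum of $\EE U_p(V_T)$ over all signals with $\cI(G)\le I$ and all admissible strategies equals $U_p(e^{v(I)/p})$.
\end{proposition}

\begin{proof}
We may assume $V_T>0$ a.s. Then $V=\cE(\int\pi\,\ud R)$, with $\pi=0$ at the jump times. As in Step 3 of the proof of Proposition \ref{prop:reduce}, write $\pi=\bar\pi(G,W,\Lambda)$. Let
\[
B=\{(z,\omega,t):\PP(\bar\pi_t(z,W,\omega)\ne0)>0\}\in\mathcal S\otimes\cP,
\]
and evaluate $\ind_B$ at $(G,\Lambda)$. By Fubini's theorem, a.s.\ $\ind_B$ vanishes at the jump times and $\pi=\pi\ind_B$ holds $\ud\Lambda^c$-a.e. Put
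\[
\Sigma=\int_0^T\theta^2\ind_B\,\ud\Lambda^c,\qquad Z=\cE\Big(-\int\theta\ind_B\,\ud M\Big).
\]
Then $\frac12\EE\Sigma=J(\theta\ind_B)\le u(G)$. The processes $Z$ and $V$ are continuous and $ZV$ is a local martingale, so $\EE[Z_TV_T]\le1$.

Let $q=1-1/p$. H\"older's inequality gives $\EE Z_T^q\le(\EE V_T^{1-p})^{1/p}$. Given $(G,\Lambda)$, the variable $\log Z_T$ is normal with mean $-\Sigma/2$ and variance $\Sigma$. By Jensen's inequality,
\[
\EE V_T^{1-p}\ge\big(\EE e^{-q(1-q)\Sigma/2}\big)^p\ge e^{-q\,u(G)}.
\]
This is the first claim.

For $\lambda=\infty$ the second claim follows by taking $\nu=0$. For $\lambda<\infty$, let $D=e^{-I/(\lambda T)}$ and use the slots $\cT_1,\dots,\cT_n$. Given $\Lambda$, let $U_1,\dots,U_n$ be independent, with $U_j$ uniform on $[0,D]$ if $\cT_j$ contains a jump and uniform on $[0,1]$ otherwise. By \eqref{eq:golden}, this signal has information at most $\lambda T\log(1/D)=I$.

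Let $B$ now be the union of the slots with $U_j>D$, and take $\pi=\theta\ind_B/p$. Then $\EE V_T^{1-p}=\EE e^{-q\Sigma/2}$. Since there are finitely many jumps, the law of large numbers gives $\Sigma\to\theta^2cT(1-D)=2v(I)$ in probability as $n\to\infty$. Bounded convergence completes the proof.
\end{proof}

\subsection{Sharp rates for clocks with infinitely many jumps}

We turn to the exponential market with a constant $\theta\in(0,1)$, which Theorem \ref{thm:explicit} does not cover. Now $k$ does not depend on $t$, and the best position during a jump depends on the size of the jump. Let $a_\ell$ be the maximiser of $k(\cdot,\ell)$, and put
\[
r(a,\ell)=k(a_\ell,\ell)-k(a,\ell)\in[0,\infty],\qquad \beta=\tfrac12\theta(1-\theta)(2\theta-1).
\]
For $\theta=\frac12$ we have $k(a,\ell)=k(1-a,\ell)$ on $[0,1]$. Then $a_\ell=\theta$, and no signal has any value. We exclude this case, so that $\beta\ne0$.

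\begin{lemma}\label{lem:regret}
Let $\theta\in(0,1)\setminus\{\frac12\}$. There is $\ell_1>0$ such that, for $\ell\le\ell_1$, the point $a_\ell$ stays in a compact subset of $(0,1)$ and
\[
\tfrac12|\beta|\ell\le|a_\ell-\theta|\le\tfrac32|\beta|\ell,\qquad
\tfrac14\ell(a-a_\ell)^2\le r(a,\ell)\le\ell(a-a_\ell)^2\quad\text{for }a\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be normal with mean $(\theta-\frac12)\ell$ and variance $\ell$, and put $\xi=e^\zeta-1$. Then $-\partial_a^2k=\EE[\xi^2/(1+a\xi)^2]$. The integrand lies between $\zeta^2e^{-4|\zeta|}$ and $\zeta^2e^{4|\zeta|}$. Hence, as $\ell\to0$,
\[
-\partial_a^2k(a,\ell)=\ell(1+o(1))\qquad\text{uniformly in }a\in[0,1].
\]
From $\EE e^{j\zeta}=\exp(\ell(j\theta+j(j-1)/2))$ we get, with errors $O(\ell^3)$,
\[
\EE\xi=\theta\ell+\tfrac12\theta^2\ell^2,\quad
\EE\xi^2=\ell+(\theta^2+2\theta+\tfrac12)\ell^2,\quad
\EE\xi^3=3(\theta+1)\ell^2,\quad
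\EE\xi^4=3\ell^2 .
\]
Since $1+\theta\xi\ge1-\theta$ and $\EE|\xi|^5=O(\ell^{5/2})$,
\[
\partial_ak(\theta,\ell)=\EE\frac{\xi}{1+\theta\xi}=\EE[\xi-\theta\xi^2+\theta^2\xi^3-\theta^3\xi^4]+O(\ell^{5/2})=\beta\ell^2+O(\ell^{5/2}).
\]
Therefore $a_\ell=\theta+\beta\ell+o(\ell)$. Taylor's formula at $a_\ell$ gives the bounds on $r$.
\end{proof}

Below, $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to positive constants that depend only on $\theta$, $c$, $\Pi$ and $T$.

\begin{theorem}\label{thm:rate}
Consider the exponential market with constant $\theta\in(0,1)\setminus\{\frac12\}$. Let $\Lambda$ be a subordinator with finite mean, drift $c\ge0$ and L\'evy measure $\Pi$. Suppose that, for some $\alpha\in(0,1)$, the quantity $\ell^\alpha\,\Pi((\ell,\infty))$ has a finite positive limit as $\ell\to0$. Then, as $I\to\infty$,
\[
u(\Lambda)-v(I)\asymp\begin{cases}I^{1-3/\alpha},&c=0,\\ (I/\log I)^{1-3/\alpha},&c>0.\end{cases}
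\]
In particular, for the inverse Gaussian clock, which has $c=0$ and $\alpha=\frac12$, the loss is of order $I^{-5}$.
\end{theorem}

\begin{proof}
For a probability measure $m$ on $\cK$ put
\[
\Delta_m(\ell)=-\kappa\log\langle m,e^{-r(\cdot,\ell)/\kappa}\rangle\ge0,\qquad
\cL(\kappa,m)=\frac c2\int(a-\theta)^2\,m(\ud a)+\int\Delta_m(\ell)\,\Pi(\ud\ell),
\]
and let $\cL(\kappa)=\inf_m\cL(\kappa,m)$. By \eqref{eq:char} and \eqref{eq:full}, a relaxed control satisfies $u(\Lambda)-J_\kappa(m)=\EE\int_0^T\cL(\kappa,m_t)\,\ud t$. Hence $u(\Lambda)-\Psi(\kappa)=T\cL(\kappa)$, and Theorem \ref{thm:main} gives
\begin{equation}\label{eq:legendre}
u(\Lambda)-v(I)=\sup_{\kappa>0}\{T\cL(\kappa)-\kappa I\}.
\end{equation}
For small $\kappa$ put $s=1$ if $c=0$ and $s=\log(1/\kappa)$ if $c>0$, and let $h=(\kappa s)^{1/3}$. We show that
\begin{equation}\label{eq:Lorder}
\cL(\kappa)\asymp h^{3-\alpha}=\kappa s\,h^{-\alpha},\qquad\kappa\to0 .
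\end{equation}

\emph{Lower bound.} Let $O=\{a\in\cK:|a-\theta|\le4|\beta|h\}$. By Lemma \ref{lem:regret}, the inequality
\[
r(a,\ell)\ge\beta^2h^3/4=\kappa s\beta^2/4
\]
holds when $a\notin O$ and $\ell\in(h,2h]$. It also holds when $a\in O$ and $\ell\in(10h,20h]$. Both intervals have $\Pi$-measure $\asymp h^{-\alpha}$.

Let $c=0$. One of $O$ and its complement has $m$-mass at least $\frac12$. On the corresponding interval, $\langle m,e^{-r/\kappa}\rangle\le\frac12(1+e^{-\beta^2/4})<1$. Hence $\cL(\kappa,m)\gtrsim\kappa h^{-\alpha}$.

Let $c>0$. If $m(O^c)\ge h^{1-\alpha}$, the first term of $\cL(\kappa,m)$ is at least $8c\beta^2h^{3-\alpha}$. Otherwise, for $\ell\in(10h,20h]$,
\[
\langle m,e^{-r(\cdot,\ell)/\kappa}\rangle\le h^{1-\alpha}+\kappa^{\beta^2/4}.
\]
Then $\Delta_m(\ell)\gtrsim\kappa s$ on this interval, and $\cL(\kappa,m)\gtrsim\kappa s\,h^{-\alpha}$.

\emph{Upper bound.} Since $\Lambda$ has finite mean, $\Pi((\ell,\infty))\lesssim\ell^{-\alpha}$ for all $\ell>0$. Integrating this tail bound, we get, for all $x>0$,
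\begin{equation}\label{eq:tails}
\int_{\ell\le h}\ell^3\,\Pi(\ud\ell)\lesssim h^{3-\alpha},\qquad
\int\min(1,x\ell)\,\Pi(\ud\ell)\lesssim x^\alpha,\qquad
\int_{\ell>h}\Big(1+\log\frac\ell h\Big)\Pi(\ud\ell)\lesssim h^{-\alpha}.
\end{equation}
Let $\varrho$ be the probability measure on $[0,1]$ with density proportional to $h^{-1}(1+|a-\theta|/h)^{-4}$. The normalising constant is $\asymp1$, and $\int(a-\theta)^2\varrho(\ud a)\lesssim h^2$. Take $m=(1-\varepsilon)\delta_\theta+\varepsilon\varrho$, with $\varepsilon=\frac12$ if $c=0$ and $\varepsilon=\kappa$ if $c>0$. The first term of $\cL(\kappa,m)$ is then $\lesssim\kappa$. We split the second term into three ranges.

Let $\ell\le h$. Lemma \ref{lem:regret} gives $r(a,\ell)\le2\ell(a-\theta)^2+5\beta^2\ell^3$ on $[0,1]$. Since $-\log(1-x)\le2x$ for $0\le x\le\frac12$,
\[
\Delta_m(\ell)\le5\beta^2\ell^3+2\kappa\varepsilon\int\min\big(1,2\ell(a-\theta)^2/\kappa\big)\,\varrho(\ud a).
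\]
By \eqref{eq:tails} and Jensen's inequality, this range contributes
\[
\lesssim h^{3-\alpha}+\kappa(h^2/\kappa)^\alpha=h^{3-\alpha}+\kappa s^\alpha h^{-\alpha}\le2h^{3-\alpha}.
\]

Let $h<\ell\le\ell_1$. On the interval $|a-a_\ell|\le\sqrt{\kappa/\ell}$ we have $r(a,\ell)\le\kappa$. The radius of this interval is at most $h$. Hence it lies in $[0,1]$, and $|a-\theta|\lesssim\ell$ on it. Its $\varrho$-mass is therefore
\[
\gtrsim\sqrt{\kappa/\ell}\;h^{-1}(h/\ell)^4=s^{-1/2}(h/\ell)^{9/2}.
\]
As $\log(1/\varepsilon)\le s$, we get $\Delta_m(\ell)\lesssim\kappa(s+\log(\ell/h))$. By \eqref{eq:tails}, this range contributes $\lesssim\kappa s\,h^{-\alpha}$.

Let $\ell>\ell_1$. By \eqref{eq:kbound} with $b=1$, we have $r(\cdot,\ell)\le3\ell$ on $[0,1]$. By convexity, $r(\cdot,\ell)\le3\kappa\ell$ on the interval $(1-\kappa)a_\ell+\kappa[0,1]$, whose $\varrho$-mass is $\gtrsim\kappa h^3\ge\kappa^2$. Hence $\Delta_m(\ell)\lesssim\kappa(\ell+\log(1/\kappa))$. This range contributes $\lesssim\kappa\log(1/\kappa)=o(h^{3-\alpha})$, and \eqref{eq:Lorder} is proved.

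\emph{Optimising over $\kappa$.} We have $\cL(\kappa)\le\int r(\theta,\ell)\,\Pi(\ud\ell)<\infty$ for all $\kappa$. Thus only values $\kappa\lesssim1/I$ matter in \eqref{eq:legendre}, and \eqref{eq:Lorder} applies to them when $I$ is large. For $C>0$ and $K>0$,
\begin{equation}\label{eq:elementary}
\sup_{x>0}\{Cx^{1-\alpha/3}-Kx\}=C'K^{1-3/\alpha},
\end{equation}
where $C'>0$ depends only on $C$ and $\alpha$. The supremum is attained at a constant multiple of $K^{-3/\alpha}$. For $c=0$ we apply this with $x=\kappa$ and $K=I$.

For $c>0$, take $x=\kappa\log I$ and $K=I/\log I$. In the range $I^{-6/\alpha}\le\kappa\lesssim1/I$ we have $s\asymp\log I$, so $\cL(\kappa)\asymp x^{1-\alpha/3}$. For large $I$ this range contains the maximiser in \eqref{eq:elementary}. For $\kappa<I^{-6/\alpha}$ we have $\cL(\kappa)\lesssim I^{2(1-3/\alpha)}\log I$, which is of smaller order. The theorem follows.
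\end{proof}

\paragraph{Conclusion.}
Under Assumption \ref{ass}, we have determined the best logarithmic utility that a given amount of information about an independent clock can provide. In the arithmetic market, the value found in \cite{DHKV} holds exactly when the premium vanishes at the jumps of the clock. When knowledge of the clock has positive value there, no signal of finite information achieves that value. If the jump rate is infinite throughout, such signals achieve none of it.

We have not treated signals that involve $W$, or a premium that depends on the price. The case $p<1$ of Proposition \ref{prop:power} and the constants in Theorem \ref{thm:rate} remain open.

\begin{thebibliography}{DHKV24}
\bibitem[ADI06]{ADI} S.~Ankirchner, S.~Dereich and P.~Imkeller. The Shannon information of filtrations and the additional logarithmic utility of insiders. \emph{Ann. Probab.}, 34:743--778, 2006.
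\bibitem[AIS98]{AIS} J.~Amendinger, P.~Imkeller and M.~Schweizer. Additional logarithmic utility of an insider. \emph{Stochastic Process. Appl.}, 75:263--286, 1998.
\bibitem[AS94]{AS} J.-P.~Ansel and C.~Stricker. Couverture des actifs contingents et prix maximum. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 30:303--315, 1994.
\bibitem[BC88]{BC} A.~R.~Barron and T.~M.~Cover. A bound on the financial value of information. \emph{IEEE Trans. Inform. Theory}, 34:1097--1100, 1988.
\bibitem[BK22]{BK} P.~Bank and L.~K\"orber. Merton's optimal investment problem with jump signals. arXiv:2109.13787, 2022.
\bibitem[Bla72]{Bl} R.~E.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inform. Theory}, 18:460--473, 1972.
\bibitem[DHKV24]{DHKV} G.~Di Nunno, H.~Haferkorn, A.~Khedher and M.~Vanmaele. Utility maximisation and change of variable formulas for time-changed dynamics. arXiv:2407.02915, 2024.
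\bibitem[EC98]{EC} E.~Erkip and T.~M.~Cover. The efficiency of investment information. \emph{IEEE Trans. Inform. Theory}, 44:1026--1040, 1998.
\bibitem[EM25]{EM} P.~A.~Ernst and O.~Mostovyi. The value of partial information. arXiv:2505.08943, 2025.
\bibitem[ER20]{ER} P.~A.~Ernst and L.~C.~G.~Rogers. The value of insight. \emph{Math. Oper. Res.}, 45:1193--1209, 2020.
\bibitem[JS03]{JS} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.
\bibitem[KMK10]{KMK} J.~Kallsen and J.~Muhle-Karbe. Utility maximization in models with conditionally independent increments. \emph{Ann. Appl. Probab.}, 20:2162--2177, 2010.
\bibitem[LMW11]{LMW} A.~Lapidoth, A.~Mal\"ar and L.~Wang. Covering point patterns. arXiv:1102.3080, 2011.
\bibitem[MM15]{MM} F.~Mat\v{e}jka and A.~McKay. Rational inattention to discrete choices: a new foundation for the multinomial logit model. \emph{Amer. Econ. Rev.}, 105:272--298, 2015.
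\bibitem[PW25]{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem[SSM17]{SSM} J.~Steiner, C.~Stewart and F.~Mat\v{e}jka. Rational inattention dynamics: inertia and delay in decision-making. \emph{Econometrica}, 85:521--553, 2017.
\bibitem[SW22]{SW} N.~V.~Shende and A.~B.~Wagner. Functional covering of point processes. arXiv:2204.09188, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}

Let $\HH=(\mathcal H_t)$ be the filtration $\FF^{(G,\Lambda)}$. Given $(G,\Lambda)$, the process $M$ is centred Gaussian, with independent increments and variance function $\Lambda$. We use the following standard consequences; see \cite[II.4d]{JS}.
\begin{itemize}
\item $M$ is a square-integrable martingale for $\HH$, and hence for $\FF^G$. Its predictable bracket in $\HH$ is $\Lambda$, and $[M]^c=\Lambda^c$.
\item $M$ jumps only at the jump times $\tau_1,\tau_2,\dots$ of $\Lambda$, and these are $\mathcal H_0$-measurable.
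\item Given $\mathcal H_{\tau_n-}$, the jump $\Delta M_{\tau_n}$ is centred normal with variance $\Delta\Lambda_{\tau_n}$.
\end{itemize}

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:solvent}.}
Define $\ud\QQ=Z\,\ud\PP$, where
\[
Z=\exp\Big(-\int_0^T\theta\,\ud M-\frac12\int_0^T\theta^2\,\ud\Lambda\Big).
\]
Given $(G,\Lambda)$, this is a Cameron--Martin change of measure. Thus $(G,\Lambda,M+\int\theta\,\ud\Lambda)$ has under $\QQ$ the law that $(G,\Lambda,M)$ has under $\PP$. In both markets, $S$ is therefore a $\QQ$-martingale for $\HH$ and for $\FF^G$.

i) A stochastic integral with respect to a martingale is a supermartingale if it is bounded below \cite{AS}. Hence $V$ is a $\QQ$-supermartingale, and $\log V_T\le ZV_T-1-\log Z$ has an integrable positive part.

If $V_T>0$ a.s., the supermartingale property gives $V>0$ and $V_->0$. Put $\pi=\nu/V_-$ in the arithmetic market and $\pi=\nu S_-/V_-$ in the exponential market. Then $V=\cE(\int\pi\,\ud R)$ and $\pi\Delta R>-1$. The variable $\pi_{\tau_n}$ is $\mathcal H_{\tau_n-}$-measurable. Given this sigma-algebra, $\Delta R_{\tau_n}$ has a positive density on $\R$ in the arithmetic market, and on $(-1,\infty)$ in the exponential market. Hence $\pi_{\tau_n}\in\cC$ a.s.

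ii) If the clock is bounded, then $Z\in L^2(\PP)$. By the Cauchy--Schwarz inequality,
\[
\EE_\QQ\Big(\int_0^T\nu^2\,\ud\Lambda\Big)^{1/2}<\infty .
\]
Under $\QQ$, the predictable bracket of $S$ in $\HH$ is $\Lambda$. Hence $V$ is a true $\QQ$-martingale, and $V_T\ge0$ implies $V\ge0$. \qed

\medskip\noindent
\textbf{Proof of Proposition \ref{prop:reduce}.}
Call an $\FF^G$-predictable, $R$-integrable process $\pi$ \emph{solvent} if a.s.\ it lies in $\cC$ at all jump times, and write $V^\pi=\cE(\int\pi\,\ud R)$. Such a $V^\pi$ is a positive wealth process. By Proposition \ref{prop:solvent}, $u(G)$ is the supremum of $\EE\log V^\pi_T$ over solvent $\pi$. We define $J(\pi)$ by the same formula for all $\cK$-valued predictable $\pi$.

\emph{Step 1.} Let $\pi$ be solvent and $\cK$-valued. In the exponential market, It\^o's formula gives
\[
\log V^\pi_T=\int_0^T\pi\,\ud M+\int_0^T\gamma_t(\pi_t)\,\ud\Lambda^c_t+\sum_t\Big(\log\big(1-\pi_t+\pi_te^{\Delta Y_t}\big)-\pi_t\Delta M_t\Big).
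\]
In the arithmetic market the same holds without the sum. The first integral has mean zero. The summand at $\tau_n$ is at least $-2b\,\Delta\Lambda_{\tau_n}$, and its conditional mean given $\mathcal H_{\tau_n-}$ is $k_{\tau_n}(\pi_{\tau_n},\Delta\Lambda_{\tau_n})$. By Tonelli's theorem, $\EE\log V^\pi_T=J(\pi)$.

A $G$-control with $J(\pi)>-\infty$ is solvent. Hence $u(G)\ge J(\pi)$ for every $G$-control.

\emph{Step 2.} Let $\pi$ be any solvent process, and let $\pi'$ be its projection onto $\cK$. The predictable set $\{\pi\ne\pi'\}$ contains no jump time. Hence $N=\int(\pi-\pi')\,\ud M$ is a continuous local martingale with bracket $\int(\pi-\pi')^2\,\ud\Lambda^c$, and
\[
\log\frac{V^\pi_T}{V^{\pi'}_T}=N_T-\frac12\langle N\rangle_T+\int_0^T(\pi-\pi')(\theta-\pi')\,\ud\Lambda^c .
\]
The last integrand is non-positive, because $\theta\in\cK$. Therefore $\EE[V^\pi_T/V^{\pi'}_T]\le1$. By Jensen's inequality and Step 1, $\EE\log V^\pi_T\le J(\pi')$.

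\emph{Step 3.} On $(0,T]$, an $\FF^G$-predictable process is indistinguishable from one that is predictable for the unaugmented filtration \cite[I.2.17]{JS}. That filtration is contained in $\sigma(G,W)\vee\sigma(\Lambda_s:s\le t)$. By a monotone class argument, the process has the form $\bar\pi(G,W,\Lambda)$, where $\bar\pi$ is $\mathcal S\otimes\mathcal B(C(\R_+))\otimes\cP$-measurable.

Apply this to $\pi'$, and integrate the second argument of $\bar\pi$ against Wiener measure. This gives a $G$-control $\pi''$. Since $W$ is independent of $(G,\Lambda)$, and $\gamma$ and $k$ are concave in $a$, we have $J(\pi')\le J(\pi'')$. This proves the first statement.

Finally, maximising $\gamma_t$ and $k_t(\cdot,\Delta\Lambda_t)$ pointwise bounds every $J(\pi)$ by the expectation in \eqref{eq:full}, which is finite by \eqref{eq:kbound}. The maximisers are unique, and hence measurable. For $G=\Lambda$ the bound is attained by the control that equals the maximiser of $k_t(\cdot,\Delta\Lambda_t)$ at the jump times and $\theta_t$ elsewhere. The control $\pi=0$ gives $u(G)\ge0$. \qed

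\end{document}
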